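# The Worst-Case Loss of Radius in Semidefinite Verification of Convex Single-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepSDP is a semidefinite programming (SDP) method for verifying neural networks (NNs). Azuma, Kim and Yamashita (2025) stated that it is tight for single-layer ReLU NNs on ellipsoids, and asked how much its local quadratic constraints can help. The statement does not hold, and we determine how far it is from holding. We measure the loss of radius, the factor by which a safe input set must shrink before it is certified. For nonnegative output weights, the loss is unbounded without local constraints. With them, its worst case over NNs with $n_0$ inputs and $n_1$ neurons is
$$\Theta\big(\min\{\sqrt{n_0/\ln n_0},\ n_1^{1/4}\}\big)$$
on both ellipsoids and rectangles, and it is $(1+o(1))\sqrt{n_0/(2\ln n_0)}$ when $n_1\ge 2n_0^3$. These formulas persist when all quadratic inequalities valid for the input set, and all those valid for the activations on their exact ranges, are added. On ellipsoids of unrestricted dimension, cuts that couple the input set with $k$ neurons leave a worst-case loss of $(n_1/k)^{1/4}$ up to a logarithmic factor, whereas an explicit polyhedral constraint of polynomial size achieves $O(\min\{n_0^{1/4},n_1^{1/6}\})$. For output weights of both signs, ellipsoidal inputs and linearly independent normalized weight vectors, the worst-case loss has the order of the condition number.

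**Key words.** Neural network, Safety verification, Semidefinite relaxation, Valid cuts, Certified radius.

## 1 Introduction

Safety verification of a neural network (NN) asks for a proof that the output stays in a prescribed set for every input near a given point. Convex relaxations provide such proofs in polynomial time, but possibly only on a neighborhood smaller than the largest safe one. We determine how much smaller it can be for a standard semidefinite programming (SDP) verifier.

Consider a single-layer NN with a scalar output,
$$f(x)=\sum_{i=1}^{n_1}c_i\,\varphi(w_i^{\mathrm T}x+b_i),\qquad x\in\mathbb R^{n_0},\tag{1}$$
where $\varphi(t)=\max\{0,t\}$ is the rectified linear unit (ReLU). Each facet of a polytopic safety set gives a requirement $f\le t$ on an input set $\mathcal X$, which we take to be an ellipsoid or a rectangle. We call the NN *convex* if $c\ge0$. Verification then amounts to maximizing a convex function.

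Raghunathan et al. [17] relaxed the verification problem to an SDP. Fazlyab et al. [8] developed the dual framework DeepSDP, which combines quadratic constraints for the input set with quadratic constraints for the activations. The latter include *local* constraints for neurons whose state is constant on $\mathcal X$. Richer descriptions of the activations have followed [12, 16].

Tightness is known in special cases. Zhang [22] gave conditions for a least-squares variant of the problem, together with loose instances. Chiu et al. [7] proved tightness for the identity layer on a ball centered at the origin. Azuma, Kim and Yamashita [3] treated a single neuron that is active at the center of $\mathcal X$, and rectangles with identity weights. They also stated that the relaxation of every single-layer NN on an ellipsoid has a rank-1 solution [3, Theorem 5.6], and asked how far local constraints could weaken their conditions. Their subsequent work [4] concerns neurons that share inputs in pairs.

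Outside the tight cases, additive error bounds are given in [1], and limitations of linear relaxations are studied in [15, 18]. We are not aware of earlier matching bounds on the radius certified by DeepSDP.

The ellipsoid statement fails for two neurons (Example 3.3). We therefore study the *loss*: the least $R\ge1$ such that the SDP bound on $\mathcal X$ is at most the true maximum on the $R$-fold dilation of $\mathcal X$. A tight relaxation has loss 1. Our contributions are the following, all for DeepSDP with local constraints.

1. For convex NNs on ellipsoids or rectangles, the worst-case loss is $\Theta(\min\{\sqrt{n_0/\ln n_0},n_1^{1/4}\})$. It is asymptotic to $\sqrt{n_0/(2\ln n_0)}$ when $n_1\ge2n_0^3$. Neither formula changes when the input set and the activations each receive their complete quadratic description (Theorem 5.5).
2. For convex NNs on ellipsoids with $n_0\ge n_1$, adding also all cuts that couple the input set with $k$ neurons gives worst-case loss $(n_1/k)^{1/4}$, up to a factor $O(\ln^{1/4}(2n_1/k))$ (Theorem 6.1). Bounded loss thus requires $k=\Omega(n_1)$.
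3. For convex NNs on ellipsoids, $O(n_1)$ additional variables and linear inequalities reduce the loss to $O(\min\{n_0^{1/4},n_1^{1/6}\})$ (Theorem 6.3).
4. For arbitrary $c$ on ellipsoids, with linearly independent unit weight vectors of condition number $\kappa$, the worst-case loss lies between $\kappa/2$ and $\sqrt2\,\kappa$ (Theorem 6.4).

Several ingredients are borrowed. The one-neuron estimate and its extremal distribution are variants of Scarf's moment bound [19]. Grothendieck's inequality was applied to Lipschitz constants of NNs in [21]. The order $\sqrt{n/\ln n}$ is familiar from the approximation of radii of convex bodies in the oracle model [5]. Item 3 adapts an idea of Chan et al. [6] for sparse principal components, which is to combine a spectral bound with tests along the data vectors. See also Hopkins and Tiegel [11] on the related $2\to q$ norm.

Section 2 collects the tools, and Section 3 defines the relaxations and the loss. Sections 4 and 5 prove the lower and upper bounds of item 1. Section 6 proves items 2–4, and Section 7 concludes.

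## 2 Preliminaries

### 2.1 Notation

After an affine change of variables, $\mathcal X$ is the unit ball of $\|\cdot\|_2$ (*ellipsoidal input*) or of $\|\cdot\|_\infty$ (*rectangular input*). The dual norm is $\|\cdot\|_*$, and $e^j$ is the $j$th unit vector. We assume $w_i\ne0$, and write $W$ for the matrix with rows $w_i^{\mathrm T}$. We set
$$z_i=w_i^{\mathrm T}x+b_i,\qquad y_i(x)=\varphi(z_i),\qquad \theta(R)=\max_{x\in R\mathcal X}f(x).$$
The sets of always active and always inactive neurons are
$$I^+=\{i: b_i\ge\|w_i\|_*\},\qquad I^-=\{i: b_i<-\|w_i\|_*\}.$$
The remaining neurons are *undecided* and form the set $U$.

### 2.2 Grothendieck's inequality

For a real matrix $A$ and vectors $u^j$ of length at most 1, Grothendieck's inequality states that
$$\sum_i\Big\|\sum_jA_{ij}u^j\Big\|_2\le K_G\max_{\epsilon_j=\pm1}\sum_i\Big|\sum_jA_{ij}\epsilon_j\Big|.$$
Krivine [13] proved that $K_G<2$.

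Call $\Sigma\succeq O$ *admissible* if the vector $(\sqrt{\Sigma_{jj}})_j$ lies in $\mathcal X$. For both input sets, the admissible matrices form a convex set that contains $xx^{\mathrm T}$ for every $x\in\mathcal X$.

**Lemma 2.1.** *For admissible $\Sigma$ and finitely many $p_i\in\mathbb R^{n_0}$, some $x\in\mathcal X$ satisfies*
$$\sum_i|p_i^{\mathrm T}x|\ge\frac12\sum_i\sqrt{p_i^{\mathrm T}\Sigma p_i}.$$

*Proof.* Write $\Sigma$ as the Gram matrix of vectors $\sqrt{\Sigma_{jj}}\,u^j$ with $\|u^j\|_2=1$. Apply the inequality to $A_{ij}=(p_i)_j\sqrt{\Sigma_{jj}}$, and put $x_j=\epsilon_j\sqrt{\Sigma_{jj}}$. ∎

### 2.3 Families of sign vectors

For $g_1,\dots,g_N\in\{\pm d^{-1/2}\}^d$ and $R,\gamma>0$, define
$$\Psi(R,\gamma)=\max_{\|\xi\|_2\le R}\ \sum_{i=1}^N\varphi(|g_i^{\mathrm T}\xi|-\gamma).$$
We need two families for which $\Psi$ is small.

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. For integers $1\le s\le N$ and $d\ge C_0s\ln(eN/s)$, the vectors $g_i$ can be chosen so that*

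*(i) the Gram matrix of any $s$ or fewer of them has all eigenvalues in $[1/2,3/2]$;*

*(ii) $\Psi(R,\gamma)\le3R^2/(8\gamma)$ whenever $s\ge2R^2/\gamma^2$.*

*Proof.* Part (i) is the restricted isometry property of random sign matrices [10, Theorem 9.2].

Let $\|\xi\|_2\le R$. By (i), the sum of $(g_i^{\mathrm T}\xi)^2$ over any $s$ or fewer indices is at most $3R^2/2<s\gamma^2$. Hence fewer than $s$ indices satisfy $|g_i^{\mathrm T}\xi|>\gamma$. Summing the inequality $\varphi(|t|-\gamma)\le t^2/(4\gamma)$ over these indices gives (ii). ∎

**Lemma 2.3.** *Let $d\ge3$, $N=d^3$, $0<\gamma\le1$ and $R=\gamma\sqrt{d/(2\ln d)}$. The vectors $g_i$ can be chosen so that $\Psi(R,\gamma)\le5N/d$.*

*Proof.* Choose the $g_i$ independently and uniformly, and let $\psi(t)=\varphi(|t|-\gamma)$. For $\|\xi\|_2\le R$, Hoeffding's inequality gives
$$\mathbb E\,\psi(g_1^{\mathrm T}\xi)\le\int_\gamma^\infty2e^{-dt^2/(2R^2)}\,\mathrm dt\le\frac{2R^2}{\gamma d}e^{-d\gamma^2/(2R^2)}\le\frac1d .$$
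The function $\psi$ is 1-Lipschitz and $\psi(0)=0$. Symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12] therefore give
$$\mathbb E\sup_{\|\xi\|_2\le R}\Big|\sum_i\big(\psi(g_i^{\mathrm T}\xi)-\mathbb E\psi(g_i^{\mathrm T}\xi)\big)\Big|\le4R\,\mathbb E\Big\|\sum_ig_i\Big\|_2\le4R\sqrt N\le\frac{4N}d .$$
Thus $\mathbb E\,\Psi(R,\gamma)\le5N/d$. ∎

## 3 DeepSDP with local constraints and valid cuts

### 3.1 Formulation and strong duality

The variable of the primal SDP is a matrix $G\succeq O$ indexed by $(1,x,y)$, with upper left entry 1. We identify $G$ with a linear functional $\mathcal L$ on polynomials of degree at most two in $(x,y)$. The conditions on $G$ say that $\mathcal L(1)=1$ and that $\mathcal L$ is nonnegative on squares of affine functions. In particular, $\mathcal L$ satisfies the Cauchy–Schwarz inequality.

Let $\zeta$ be the maximum of $\mathcal L(c^{\mathrm T}y)$ subject to
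$$\mathcal L(xx^{\mathrm T})\ \text{is admissible},\tag{2a}$$
$$\mathcal L(y_i)\ge0,\quad\mathcal L(y_i-z_i)\ge0,\quad\mathcal L\big(y_i(y_i-z_i)\big)\le0\qquad(i=1,\dots,n_1),\tag{2b}$$
$$\mathcal L(y_i-z_i)=0\quad(i\in I^+),\qquad\mathcal L(y_i)=0\quad(i\in I^-).\tag{2c}$$

Condition (2a) reads $\mathcal L(\|x\|_2^2)\le1$ for ellipsoidal input and $\mathcal L(x_j^2)\le1$ for all $j$ for rectangular input. It implies $\mathcal L(x)\in\mathcal X$. Conditions (2a) and (2b) form the relaxation of [3, Section 5], written as a maximization. The equations (2c) are local constraints from [8]. DeepSDP is the dual of (2).

**Lemma 3.1.** *The dual of (2) attains the value $\zeta$.*

*Proof.* The feasible set is compact, and all constraints other than $G\succeq O$ are linear. By Slater's theorem, it suffices to find a feasible $G\succ O$.

Take orthonormal vectors $e,p^1,\dots,p^{n_0},q^1,\dots,q^{n_1}$, and set
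$$u^j=\frac{p^j}{\sqrt{n_0}},\qquad t^i=\sum_jW_{ij}u^j+b_ie,\qquad v^i=\frac12\Big(t^i+|b_i|e+\frac{\|w_i\|_2}{\sqrt{n_0}}\,q^i\Big).$$
Then $e^{\mathrm T}t^i=b_i$ and $e^{\mathrm T}v^i=\varphi(b_i)$. Moreover $\|2v^i-t^i\|_2=\|t^i\|_2$, which means $(v^i)^{\mathrm T}(v^i-t^i)=0$. Hence the Gram matrix of the vectors $e,u^j,v^i$ is feasible. These vectors are linearly independent. ∎

### 3.2 Valid cuts

The inputs for which every $z_i$ stays in its exact range over $\mathcal X$ form the polyhedron
$$\mathcal P=\{x:\ |w_i^{\mathrm T}x|\le\|w_i\|_*\ \text{for all }i\}\supseteq\mathcal X.$$
A *cut* is a constraint $\mathcal L(q)\ge0$ with $q(x,y)$ of degree at most two. We use two classes.

- An *activation cut* satisfies $q(x,y(x))\ge0$ for all $x\in\mathcal P$. It may involve all neurons.
- A *joint cut of order $k$* satisfies $q(x,y(x))\ge0$ for all $x\in\mathcal X$, and involves at most $k$ of the variables $y_i$. It may involve all of $x$.

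Activation cuts include the equality form of the last constraint in (2b), the repeated nonlinearities and local constraints of [8], and the triangle inequalities of linear relaxations. They also include the complete copositive family of [16] and the interval constraints of [12].

Joint cuts of order 0 are the quadratic inequalities valid on $\mathcal X$. Order 1 includes products of linear input constraints with the constraints of one neuron, and the single-neuron convex hulls of [2]. Order $k$ includes the $k$-neuron constraints of [20].

Let $\zeta_k$ be the value of (2) with *all* activation cuts and *all* joint cuts of order $k$. Then
$$\theta(1)=\zeta_{n_1}\le\dots\le\zeta_1\le\zeta_0\le\zeta.$$
By weak duality, no version of DeepSDP built from these cuts certifies a bound below $\zeta_k$.

### 3.3 The loss of radius

**Definition 3.2.** The *loss* of a relaxation with value $\zeta'$ is $\inf\{R\ge1:\zeta'\le\theta(R)\}$. For a fixed shape of $\mathcal X$, let $\Gamma(n_0,n_1)$ be the supremum of the loss of $\zeta$ over convex NNs with at most $n_0$ inputs and at most $n_1$ neurons. Define $\Gamma_k(n_0,n_1)$ in the same way for $\zeta_k$.

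If the loss of $\zeta$ is at most $R$, then DeepSDP certifies on $\mathcal X$ every inequality $f\le t$ that holds on $R\mathcal X$. If the loss exceeds $R$, then $f\le\theta(R)$ holds on $R\mathcal X$ but is not certified even on $\mathcal X$.

All our convex examples have the form
$$f(x)=\sum_{i=1}^N\big[\varphi(\beta+w_i^{\mathrm T}x)+\varphi(\beta-w_i^{\mathrm T}x)\big]=2N\beta+\sum_{i=1}^N\varphi(|w_i^{\mathrm T}x|-\beta)\tag{3}$$
with $\beta>0$. Each of the $2N$ neurons is active at the center of $\mathcal X$, which is the hypothesis of the single-neuron theorem in [3].

**Example 3.3.** Let $n_0=N=1$, $w_1=1$ and $\beta>1/2$. Let the random variable $X$ equal $\pm2\beta$ with probability $1/(8\beta^2)$ each, and 0 otherwise. Since $\mathbb EX^2=1$, the functional $\mathcal L(q)=\mathbb E\,q(X,y(X))$ satisfies (2a), (2b) and every cut valid on the whole graph of $y(\cdot)$. Its objective value is
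$$2\beta+\frac1{4\beta}>2\beta+\varphi(1-\beta)=\theta(1).$$
Hence the relaxation of [3] has no optimal solution of rank 1, contrary to [3, Theorem 5.6]. In the argument given there, the coefficients obtained from the Karush–Kuhn–Tucker conditions depend on the first-stage variables, while [3, Lemma 5.5] treats them as constants.

Since $f$ is constant on $[-\beta,\beta]$, the loss without (2c) is at least $\beta$. It is therefore unbounded for one input and two neurons.

## 4 Lower bounds for ellipsoidal and rectangular inputs

Example 3.3 uses a random input that is occasionally far outside $\mathcal X$. The next lemma says when the cuts cannot exclude such an input.

**Lemma 4.1.** *Let $X$ be a finitely supported random vector in $\mathcal P$. Suppose that, for each set $S$ of at most $k$ neurons, there is a random vector $X^S$ in $\mathcal X$ such that $(X^S,y_S(X^S))$ and $(X,y_S(X))$ have the same first and second moments. Then $\zeta_k\ge\mathbb Ef(X)$.*

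*Proof.* The functional $\mathcal L(q)=\mathbb E\,q(X,y(X))$ is nonnegative on squares and satisfies all activation cuts, including (2b) and (2c). For a joint cut involving the neurons in $S$, we have $\mathcal L(q)=\mathbb E\,q(X^S,y(X^S))\ge0$. This covers (2a) as well. ∎

To place a distant point in $\mathcal P$, we give all weight vectors a small common coordinate. Their other coordinates keep the neurons undecided while allowing few of them to switch at once.

**Lemma 4.2.** *Let $g_1,\dots,g_N\in\{\pm d^{-1/2}\}^d$, $0<\sigma\le1$ and $0<\sigma R<\beta<1$. For either shape of $\mathcal X$, there is an NN of the form (3) with $d+1$ inputs such that*
$$\zeta_0\ge2N\beta+N\sigma^2(1-\beta),\qquad\theta(R)\le2N\beta+\Psi(R,\beta-\sigma R).$$

*Proof.* Write $x=(x_1,x')$ with $x'\in\mathbb R^d$. Set $w_i=(\sigma,\alpha g_i)$, where $\alpha=1$ for ellipsoidal input and $\alpha=d^{-1/2}$ for rectangular input. In both cases $\|w_i\|_*\ge1$.

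Let $X$ equal $\pm e^1/\sigma$ with probability $\sigma^2/2$ each, and 0 otherwise. Then $|w_i^{\mathrm T}X|\le1$, so $X\in\mathcal P$. Its first and second moments are those of a uniform point of $\{\pm e^1\}\subset\mathcal X$. Lemma 4.1 gives the first inequality.

For $x\in R\mathcal X$, we have $|x_1|\le R$ and $\|\alpha x'\|_2\le R$. Thus $|w_i^{\mathrm T}x|\le\sigma R+|g_i^{\mathrm T}(\alpha x')|$, which gives the second inequality. ∎

**Theorem 4.3.** *For either shape of $\mathcal X$, the following hold.*

*(i) $\Gamma_0(n_0,n_1)=\Omega\big(\min\{\sqrt{n_0/\ln n_0},\,n_1^{1/4}\}\big)$ for $n_0\ge2$.*

*(ii) $\Gamma_0(n_0,2n_0^3)\ge(1-o(1))\sqrt{n_0/(2\ln n_0)}$ as $n_0\to\infty$.*

*Proof.* (i) For an integer $R\ge1$, take the vectors of Lemma 2.2 with
$$s=8R^2,\qquad N=64R^4,\qquad d=\lceil8C_0R^2\ln(8eR^2)\rceil.$$
Apply Lemma 4.2 with $\beta=3/4$ and $\sigma=1/(4R)$. We obtain
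$$\theta(R)-2N\beta\le\Psi(R,1/2)\le\tfrac34R^2<R^2\le\zeta_0-2N\beta.$$
So the loss is at least $R$ for an NN with $128R^4$ neurons and $O(R^2\ln(2R))$ inputs. Choose the largest $R$ that $n_0$ and $n_1$ permit. If none is permitted, the minimum in (i) is bounded by an absolute constant, and $\Gamma_0\ge1$ suffices.

(ii) Fix $0<\varepsilon<1/2$, and put $d=n_0-1$ and $\gamma=1-2\varepsilon$. Take $N$, $R$ and the vectors from Lemma 2.3. Apply Lemma 4.2 with $\beta=1-\varepsilon$ and $\sigma=\varepsilon/R$. For large $d$,
$$\zeta_0-2N\beta\ge\frac{N\varepsilon^3}{R^2}\ge\frac{2\varepsilon^3N\ln d}{d}>\frac{5N}d\ge\theta(R)-2N\beta.$$
The loss is therefore at least $R=(1-2\varepsilon)\sqrt{d/(2\ln d)}$, and $\varepsilon$ is arbitrary. ∎

## 5 Matching upper bounds with local constraints

Throughout this section $c\ge0$, and $\mathcal L$ is feasible for (2). No cuts are used.

### 5.1 Reduction to a symmetric problem

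We normalize each neuron and orient it so that it vanishes at the origin. Put $\beta_i=|b_i|/\|w_i\|_*$ and $\tilde c_i=c_i\|w_i\|_*$, and define
$$(a_i,\tilde y_i)=\frac1{\|w_i\|_*}\begin{cases}(w_i,\ y_i)&\text{if }b_i\le0,\\(-w_i,\ y_i-z_i)&\text{if }b_i>0.\end{cases}$$
When $y=y(x)$, the variable $\tilde y_i$ equals $h_i(x):=\varphi(a_i^{\mathrm T}x-\beta_i)$.

Let $\ell(x)=\sum_{i:b_i>0}c_iz_i$, $m=\mathcal L(x)$ and $\eta_i=\mathcal L(\tilde y_i)$. Then
$$f=\ell+\sum_i\tilde c_ih_i,\qquad\mathcal L(c^{\mathrm T}y)=\ell(m)+\sum_i\tilde c_i\eta_i.$$
Condition (2c) says that $\eta_i=0$ for $i\notin U$. For $i\in U$, we have $\beta_i\le1$.

Define
$$M(R)=\max_{x\in\mathcal X}\ \frac12\sum_i\tilde c_i\,\varphi(R|a_i^{\mathrm T}x|-\beta_i),\qquad R\ge0.$$
This function is nondecreasing and convex, and $M(0)=0$. Consequently,
$$M(R_1)+M(R_2)\le M(R_1+R_2).\tag{4}$$

**Lemma 5.1.** *If $\sum_i\tilde c_i\eta_i\le M(R)$, then $\mathcal L(c^{\mathrm T}y)\le\theta(R+1)$.*

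*Proof.* Let $\bar x\in\mathcal X$ attain $M(R)$. Let $X$ equal $(R+1)m$ with probability $1/(R+1)$, and $\pm(R+1)\bar x$ with probability $R/(2R+2)$ each. Then $X\in(R+1)\mathcal X$ and $\mathbb E\,\ell(X)=\ell(m)$. Since $\beta_i\ge0$,
$$\mathbb E\,h_i(X)\ge\frac R{2(R+1)}\,\varphi\big((R+1)|a_i^{\mathrm T}\bar x|-\beta_i\big)\ge\frac12\,\varphi(R|a_i^{\mathrm T}\bar x|-\beta_i).$$
Hence $\theta(R+1)\ge\mathbb Ef(X)\ge\ell(m)+M(R)$. ∎

### 5.2 Analyzing the loss

For $J\subseteq U$, write $V_J=\sum_{i\in J}\tilde c_i\eta_i$ and $C_J=\sum_{i\in J}\tilde c_i$. We first bound the contribution of the neurons whose second moment is large relative to their bias.

**Lemma 5.2.** *If $\beta_i\le\tau$ for all $i\in J$ and $T>0$, then*
$$V_J\le M(2T+4)+\frac{\tau}{4T^2}\,C_J.$$

*Proof.* Let $\rho_i=\mathcal L((a_i^{\mathrm T}x)^2)^{1/2}$ and $r_i=\mathcal L(\tilde y_i^2)^{1/2}$, so that $0\le\eta_i\le r_i$. The last constraint of (2b) reads $\mathcal L(\tilde y_i(\tilde y_i-a_i^{\mathrm T}x+\beta_i))\le0$. By Cauchy–Schwarz, $r_i^2+\beta_i\eta_i\le r_i\rho_i$. Therefore
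$$\eta_i\le\rho_i,\qquad\beta_i\eta_i\le\rho_i^2/4.$$

Let $A=\{i\in J:\beta_i\le T\rho_i\}$. For $i\in J\setminus A$, the second inequality gives $\eta_i\le\beta_i/(4T^2)\le\tau/(4T^2)$.

Lemma 2.1 with $\Sigma=\mathcal L(xx^{\mathrm T})$ gives $x\in\mathcal X$ with $\sum_A\tilde c_i|a_i^{\mathrm T}x|\ge\frac12\sum_A\tilde c_i\rho_i$. Hence
$$M(2T+4)\ge\frac12\sum_{i\in A}\tilde c_i\big((2T+4)|a_i^{\mathrm T}x|-T\rho_i\big)\ge\sum_{i\in A}\tilde c_i\rho_i\ge V_A.\qquad∎$$

The remaining term does not depend on $\mathcal L$. We bound it using the fact that an undecided neuron can be switched by an input of bounded norm.

**Lemma 5.3.** *Let $0<\tau\le1$, and suppose that $\beta_i\le\tau$ for all $i\in J$. Then*

*(i) $V_J\le M(3\tau\sqrt{n_0}+6)$;*

*(ii) $V_J\le M(5\sqrt\tau\,n_1^{1/4}+8)$, provided that $\tau\ge n_1^{-1/2}$.*

*Proof.* (i) Take $\Sigma=I/n_0$ for ellipsoidal input and $\Sigma=I$ for rectangular input. Since $\|a_i\|_*=1$, we have $a_i^{\mathrm T}\Sigma a_i\ge1/n_0$. Lemma 2.1 gives
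$$M(3\tau\sqrt{n_0})\ge\tfrac12\big(\tfrac32\tau-\tau\big)C_J=\tfrac\tau4C_J.$$
Combine this with Lemma 5.2 for $T=1$ and with (4).

(ii) Put $T=\sqrt\tau\,n_1^{1/4}\ge1$ and $r=\lceil n_1/(2T^2)\rceil\le n_1$. Let $J'$ consist of the $\min\{r,|J|\}$ indices in $J$ with the largest $\tilde c_i$. Then $C_{J'}\ge(r/n_1)C_J\ge C_J/(2T^2)$.

For $i\in J'$, choose $x^i\in\mathcal X$ with $a_i^{\mathrm T}x^i=1$. The matrix $\Sigma=\frac1r\sum_{i\in J'}x^i(x^i)^{\mathrm T}$ is admissible, and $a_i^{\mathrm T}\Sigma a_i\ge1/r$ for $i\in J'$. Lemma 2.1 gives
$$M(4\tau\sqrt r)\ge\tfrac12(2\tau-\tau)C_{J'}\ge\frac\tau{4T^2}C_J.$$
Finally, $4\tau\sqrt r\le2\sqrt2\,T+4$. Lemma 5.2 and (4) yield $V_J\le M(5T+8)$. ∎

**Lemma 5.4.** *Fix $0<\varepsilon<1$. For all $n_0$ above a threshold depending only on $\varepsilon$,*
$$V_U\le M\Big(\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\sqrt{\frac{n_0}{2\ln n_0}}+\frac{2\sqrt{n_0}}{\ln n_0}+4\Big).$$

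*Proof.* Write $d=n_0$. For ellipsoidal input, let $\xi$ be uniform on the unit sphere and $Z=\sqrt d\,\xi_1$. For rectangular input, let $\xi$ be uniform on $\{\pm1\}^d$ and $Z=d^{-1/2}\sum_j\xi_j$. For $\|a\|_*=1$, we have
$$\mathbb E\,\varphi(Ra^{\mathrm T}\xi-1)\ge\mathbb E\,\varphi(RZ/\sqrt d-1).\tag{5}$$
On the sphere this is an equality by rotation invariance. On the cube we may assume $a\ge0$. The left side is convex and permutation invariant in $a$, so its minimum over the simplex is attained at the barycenter.

Let $t=\sqrt{2(1-\varepsilon)\ln d}$. In both cases,
$$\mathbb P(Z\ge t)\ge e^{-(1+o(1))t^2/2}=d^{-1+\varepsilon-o(1)}.$$
On the sphere, integrate the density $\lambda_d(1-z^2/d)^{(d-3)/2}$ of $Z$ over $[t,t+1]$, noting that $\lambda_d\to(2\pi)^{-1/2}$. On the cube, the binomial tail is asymptotic to the normal tail when $t\to\infty$ and $t=o(d^{1/6})$ [9, Section VII.6].

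Put $R=(1+\varepsilon)\sqrt d/t$ and $T=\sqrt d/\ln d$. The vector $\xi$ is symmetric and $\beta_i\le1$ on $U$. Hence (5) gives, for large $d$,
$$M(R)\ge\sum_{i\in U}\tilde c_i\,\mathbb E\,\varphi(Ra_i^{\mathrm T}\xi-1)\ge\varepsilon\,\mathbb P(Z\ge t)\,C_U\ge\frac{C_U}{4T^2}.$$
Apply Lemma 5.2 with $\tau=1$, and then (4). ∎

**Theorem 5.5.** *For either shape of $\mathcal X$ and $n_0\ge2$, the worst-case losses $\Gamma(n_0,n_1)$ and $\Gamma_0(n_0,n_1)$ over convex NNs are both*
$$\Theta\big(\min\{\sqrt{n_0/\ln n_0},\ n_1^{1/4}\}\big),$$
*with absolute constants. As $n_0\to\infty$, uniformly in $n_1\ge2n_0^3$, both are*
$$(1+o(1))\sqrt{\frac{n_0}{2\ln n_0}}.$$

*Proof.* Lemmas 5.1 and 5.3, with $J=U$ and $\tau=1$, give
$$\Gamma(n_0,n_1)\le\min\{3\sqrt{n_0}+7,\ 5n_1^{1/4}+9\}.$$
Lemmas 5.1 and 5.4 give $\Gamma(n_0,n_1)\le(1+o(1))\sqrt{n_0/(2\ln n_0)}$ uniformly in $n_1$. Here NNs whose dimension is below the threshold of Lemma 5.4 are covered by the first estimate. Since $\Gamma_0\le\Gamma$, Theorem 4.3 completes the proof. ∎

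## 6 Further results for ellipsoidal inputs

In this section $\mathcal X$ is the Euclidean unit ball.

### 6.1 Joint cuts of order $k$

The loss in Theorem 5.5 comes from describing the input set and the activations separately. We now determine how many neurons a joint cut must involve to reduce it.

**Theorem 6.1.** *Let $1\le k\le n_1\le n_0$ and $\nu=n_1/k$. For ellipsoidal input and an absolute constant $C_1>0$, the worst-case loss over convex NNs satisfies*
$$C_1\Big(\frac{\nu}{\ln(2\nu)}\Big)^{1/4}\le\Gamma_k(n_0,n_1)\le8\lceil\nu\rceil^{1/4}+5.$$

*Proof of the lower bound.* Let $R\ge1$ be an integer. Let $D$ be the least positive integer with $D\ge C_0\ln(4eR^2D)$, so that $D=O(\ln(2R))$. Put
$$s=16kR^2,\qquad d=sD,\qquad N=4R^2d,\qquad\beta=(8k)^{-1/2}.$$
Lemma 2.2 applies to $s,d,N$. Consider (3) with $w_i=g_i$. As $s=2R^2/\beta^2$,
$$\theta(R)-2N\beta\le\frac{3R^2}{8\beta}=3k\beta R^2.$$

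Let $\xi$ be uniform on $\{\pm e^1,\dots,\pm e^d\}$, and let $E$ be an independent event of probability $k/d\le1/2$. Put $X=2\beta\sqrt d\,\xi$ on $E$, and $X=0$ otherwise. On $E$, we have $|g_i^{\mathrm T}X|=2\beta\le1$ for all $i$. Hence
$$X\in\mathcal P,\qquad\mathbb E\,XX^{\mathrm T}=\frac I{2d},\qquad\mathbb Ef(X)-2N\beta=\frac{Nk\beta}d=4k\beta R^2.$$

It remains to check the hypothesis of Lemma 4.1. A set $S$ of at most $k$ neurons involves at most $k$ of the vectors $g_i$. Let $P$ be the orthogonal projection onto their span, and define
$$X^S=\begin{cases}PX&\text{on }E,\\(2-2k/d)^{-1/2}(I-P)\xi&\text{otherwise.}\end{cases}$$
By Lemma 2.2(i), $\|PX\|_2^2\le2k(2\beta)^2=1$. The second expression also has norm at most 1, so $X^S\in\mathcal X$. By construction,
$$y_S(X^S)=y_S(X),\qquad\mathbb EX^S=\mathbb EX=0,\qquad\mathbb E\,X^S(X^S)^{\mathrm T}=\frac P{2d}+\frac{I-P}{2d}=\frac I{2d}.$$

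For the mixed moments, let $Y=\varphi(\beta\pm g_i^{\mathrm T}X)$ be the output of a neuron in $S$. On $E$, the variable $g_i^{\mathrm T}X$ takes only two values, so $Y$ is an affine function of it there. It follows that $\mathbb E[YX]$ is a multiple of $g_i$. Outside $E$, the variable $Y$ is constant and $X^S$ is symmetric. Thus
$$\mathbb E[YX^S]=P\,\mathbb E[YX]=\mathbb E[YX].$$

Lemma 4.1 now gives $\zeta_k>\theta(R)$. The NN has $2N=128kR^4D$ neurons and fewer inputs than neurons. Choose the largest $R$ with $128R^4D\le\nu$, or use $\Gamma_k\ge1$ if there is none.

*Proof of the upper bound.* We use the notation of Section 5.1. Partition the neurons into $n=\lceil\nu\rceil$ blocks $B_j$ of size at most $k$. Put
$$Y_j=\sum_{i\in B_j}\tilde c_i\tilde y_i,\qquad\mu_j=\max_{x\in\mathcal X}\sum_{i\in B_j}\tilde c_ih_i(x),\qquad\mu=\sum_j\mu_j.$$
The inequality $\mathcal L(Y_j^2)\le\mu_j\mathcal L(Y_j)$ is a joint cut of order $k$. If $\mu_j=0$, it forces $\mathcal L(Y_j)=0$, and we omit that block.

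Let $T=n^{1/4}$. For every $x\in\mathbb R^{n_0}$ and $y=y(x)$,
$$\sum_jY_j\le2M(T)+\sum_j\frac{Y_j^2}{2\mu_j}+\frac{\mu\|x\|_2^2}{2T^2}.$$
Indeed, the first term suffices when $\|x\|_2\le T$. Otherwise we use $Y_j\le Y_j^2/(2\mu_j)+\mu_j/2$. This inequality is an activation cut. Applying $\mathcal L$ and rearranging gives
$$\sum_i\tilde c_i\eta_i\le4M(T)+\mu/T^2.\tag{6}$$

Let $r=\lceil n/T^2\rceil\le n$. Let $K$ index the $r$ remaining blocks with the largest $\mu_j$, or all of them if there are fewer. Then $\sum_{j\in K}\mu_j\ge\mu/T^2$.

Let $x^j\in\mathcal X$ attain $\mu_j$. Let $p_j$ and $\gamma_j$ be the sums of $\tilde c_ia_i$ and $\tilde c_i\beta_i$ over the indices $i\in B_j$ with $h_i(x^j)>0$. Thus $\mu_j=p_j^{\mathrm T}x^j-\gamma_j$. Lemma 2.1 with $\Sigma=\frac1r\sum_{j\in K}x^j(x^j)^{\mathrm T}$ gives $x\in\mathcal X$ such that
$$2M(2\sqrt r)\ge\sum_{j\in K}\big(2\sqrt r\,|p_j^{\mathrm T}x|-\gamma_j\big)\ge\sum_{j\in K}\mu_j\ge\frac\mu{T^2}.$$
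By (4) and $\sqrt r\le T+1$, the right side of (6) is at most $M(8T+4)$. Lemma 5.1 completes the proof. ∎

### 6.2 A polyhedral constraint with smaller loss

A relaxation of polynomial size can avoid these lower bounds by coupling many neurons at once. Fix $0<\tau\le1$, and let $F=\{i\in U:\beta_i>\tau\}$. We add to (2) variables $\pi_j$ for $j\in F$ and the linear constraints
$$\pi\ge0,\qquad\sum_{j\in F}\pi_j\le1,\qquad\mathcal L(\tilde y_i)\le\sum_{j\in F}\pi_j\,h_i(a_j/\tau)\quad(i\in F).\tag{7}$$
The coefficients come from evaluating the neurons at the points $a_j/\tau$. The next lemma shows that (7) is valid.

**Lemma 6.2.** *For every $x$ with $\|x\|_2\le1$, there is $\pi\ge0$ with $\sum_j\pi_j\le1$ such that $h_i(x)\le\sum_{j\in F}\pi_jh_i(a_j/\tau)$ for all $i\in F$.*

*Proof.* Write $h=(h_i)_{i\in F}$. If the claim fails, separation gives $\lambda\ge0$ with $\lambda^{\mathrm T}h(x)>0$ and $\lambda^{\mathrm T}h(x)>\lambda^{\mathrm T}h(a_j/\tau)$ for all $j\in F$.

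Let $A=\{i\in F:h_i(x)>0\}$, and scale $\lambda$ so that $\sum_A\lambda_i=1$. The vector $p=\sum_A\lambda_ia_i$ satisfies $\|p\|_2\ge p^{\mathrm T}x\ge\tau$. Therefore
$$\sum_{j\in A}\lambda_j\,\lambda^{\mathrm T}h(a_j/\tau)\ge\frac{\|p\|_2^2}\tau-\sum_{i\in A}\lambda_i\beta_i\ge p^{\mathrm T}x-\sum_{i\in A}\lambda_i\beta_i=\lambda^{\mathrm T}h(x).$$
This is a contradiction. ∎

The matrix in the proof of Lemma 3.1 satisfies (7) with $\pi=0$, so strong duality is preserved.

**Theorem 6.3.** *For a convex NN with ellipsoidal input, the relaxation (2), (7) has loss at most $5n_0^{1/4}+7$ when $\tau=n_0^{-1/4}$, and at most $7n_1^{1/6}+9$ when $\tau=n_1^{-1/6}$.*

*Proof.* By (7) and (4), $V_F\le2M(1/\tau)\le M(2/\tau)$. Apply Lemma 5.3 to $J=U\setminus F$. Part (i) gives $V_J\le M(3n_0^{1/4}+6)$ for the first choice of $\tau$. Part (ii) gives $V_J\le M(5n_1^{1/6}+8)$ for the second. The result follows from (4) and Lemma 5.1. ∎

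### 6.3 Output weights of both signs

Without the assumption $c\ge0$, the loss cannot be bounded in terms of $n_0$ and $n_1$. For linearly independent weight vectors, it is governed by their conditioning. Rescaling a neuron, with the inverse scaling of $c_i$, changes neither $f$ nor $\zeta$. We may therefore assume that the rows of $W$ have unit length.

**Theorem 6.4.** *Consider ellipsoidal input and arbitrary $c$ and $b$. If $W$ has linearly independent unit rows and $\kappa=\sigma_{\max}(W)/\sigma_{\min}(W)$, then the loss of $\zeta$ is at most $\sqrt2\,\kappa$. For every $\kappa\ge1$, there is such an NN with $n_0=n_1=2$ for which even $\zeta_0$ has loss at least $\kappa/2$.*

*Proof.* Let $\mathcal L$ be feasible for (2), and put $m=\mathcal L(x)$ and $\rho_i=\mathcal L((w_i^{\mathrm T}x)^2)^{1/2}$. By (2a), $\sum_i\rho_i^2\le\sigma_{\max}^2$. We construct $t\in\mathbb R^{n_1}$ with
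$$\sum_ic_i\varphi(t_i+b_i)\ge\mathcal L(c^{\mathrm T}y),\qquad\|t\|_2^2\le\sum_i\rho_i^2+1.\tag{8}$$
Since $\sigma_{\max}\ge1$, the minimum-norm solution of $Wx=t$ then has norm at most $\sqrt2\,\kappa$, which proves the upper bound.

If $c_i\le0$ or $i\notin U$, take $t_i=w_i^{\mathrm T}m$. Then $|t_i|\le\rho_i$, and $c_i\varphi(t_i+b_i)\ge c_i\mathcal L(y_i)$ by (2b) and (2c).

For the other neurons, put $v_i=\mathcal L(y_i)$ and $r_i=\mathcal L(y_i^2)^{1/2}$. From (2b), $0\le v_i\le r_i$ and $r_i^2\le r_i\rho_i+b_iv_i$. There are three cases.

First, if $b_i\ge0$, then $v_i\le r_i\le\rho_i+b_i$. Take $t_i=\rho_i$.

Second, let $b_i=-\beta_i<0$ and $\rho_i\ge2\beta_i$. If $v_i>\rho_i-\beta_i$, then $r_i\ge v_i>\rho_i/2$. This would give
$$\beta_iv_i\le r_i(\rho_i-r_i)\le v_i(\rho_i-v_i)<\beta_iv_i.$$
Hence $v_i\le\rho_i-\beta_i$, and we again take $t_i=\rho_i$.

Third, let $A$ be the set of remaining neurons. They satisfy $b_i=-\beta_i\in[-1,0)$, $\rho_i<2\beta_i$ and $v_i\le\rho_i^2/(4\beta_i)$. Maximize $\sum_Ac_iq_i/(4\beta_i)$ subject to
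$$0\le q_i\le4\beta_i^2\quad(i\in A),\qquad\sum_{i\in A}q_i=\sum_{i\in A}\rho_i^2.$$
The optimal value is at least $\sum_Ac_iv_i$. At an optimal vertex, at most one $q_i$ lies strictly between its bounds. Set $t_i=0$ if $q_i=0$, and $t_i=\beta_i+q_i/(4\beta_i)$ otherwise. Then $\varphi(t_i+b_i)=q_i/(4\beta_i)$. Moreover $t_i^2=q_i$ at either bound, and $t_i^2\le q_i+\beta_i^2\le q_i+1$ for the exceptional index. This proves (8).

For the lower bound, choose $\omega\in(0,\pi/4]$ with $\cot\omega=\kappa$, and let
$$w_{1}=(\cos\omega,\sin\omega),\qquad w_2=(\cos\omega,-\sin\omega),\qquad f(x)=\varphi(w_1^{\mathrm T}x-\cos\omega)-\varphi(w_2^{\mathrm T}x).$$
The condition number is $\kappa$. Since $f(x)\le\varphi(2x_2\sin\omega-\cos\omega)$, we have $\theta(\kappa/2)=0$.

Let $\bar x$ solve $w_1^{\mathrm T}\bar x=1$ and $w_2^{\mathrm T}\bar x=0$. Then $\pm\bar x\in\mathcal P$, $\|\bar x\|_2\ge1$, $f(\bar x)>0$ and $f(-\bar x)=f(0)=0$. Let $X$ equal $\pm\bar x$ with probability $1/(2\|\bar x\|_2^2)$ each, and 0 otherwise. Its first and second moments are those of a uniform point of $\{\pm\bar x/\|\bar x\|_2\}$. Lemma 4.1 gives $\zeta_0>0$. ∎

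## 7 Conclusion

For convex single-layer NNs on ellipsoids and rectangles, local constraints change the worst-case loss of DeepSDP from unbounded to $\Theta(\min\{\sqrt{n_0/\ln n_0},n_1^{1/4}\})$. This gives a quantitative answer, for that class, to the question in [3]. Complete but separate quadratic descriptions of the input set and the activations improve neither this order nor, for wide NNs, the leading constant. On ellipsoids, joint cuts of bounded order leave the exponent $1/4$ of the width unchanged, while the polyhedral constraint (7) lowers it to at most $1/6$.

The bounds of Theorem 6.1 still differ by a logarithmic factor, and the results of Section 6 are proved only for ellipsoids. We also do not know whether a polynomial-time method can improve the exponents in Theorem 6.3.
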